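# Blind Spots of Minimal Volume: An Isoperimetric Optimality Property of the Chi-Square Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock and Preinerstorfer (2019) showed that in broad classes of high-dimensional models every test of asymptotic size below one has removable blind spots. They asked whether there are tests whose blind spots have minimal size. We answer this question with size measured by Lebesgue volume. In the Gaussian location model with known covariance and unrestricted mean, the chi-square (Wald) test is, up to null sets, the unique level-$\alpha$ test minimizing the volume of the set on which power is below $\beta$. This holds exactly, in every dimension, for all $0<\alpha<\beta<1$, and among all tests. It also holds for null hypotheses that bound the Mahalanobis norm of the mean. The proof combines the isoperimetric inequality with a sharp differential inequality for power functions. We deduce an efficiency bound for all tests in locally asymptotically normal models of fixed or slowly increasing dimension, attained under a consistency condition. For arbitrary growth rates, a condition on second derivatives of the likelihood gives the corresponding lower bound for the $d$-th root of the volume.

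## 1 Introduction

A hypothesis on several parameters rarely admits a uniformly most powerful test, and in high dimensions even consistency cannot be maximized. The power enhancement principle of Fan, Liao and Yao (2015) adds to a test a component of vanishing size that detects further alternatives. Kock and Preinerstorfer (2019) proved that, under local asymptotic normality (LAN) and for slowly diverging dimension, every test of asymptotic size below one can be enhanced in this way. Under an embedding condition the same holds at every rate of divergence. In their conclusion they proposed to look for tests whose blind spots are of minimal size.

We call the set of parameters at which a test has power below $\beta$ its *blind spot* at power $\beta$, and we measure it by its volume. Two questions arise:

- How small can the blind spot of a level-$\alpha$ test be?
- Which tests attain the minimum, and do they depend on $\beta$?

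Theorem 4.1 answers both for the Gaussian location model with known covariance and unrestricted mean. In every dimension, the chi-square test is the only minimizer, simultaneously for all $\beta>\alpha$. Its competitors need not be invariant, unbiased or nonrandomized. In particular, any enhancement that turns a test into something other than a chi-square test leaves a strictly larger blind spot than the chi-square test of the same size.

The classical invariance, average power and maximin properties of the Wald test build the ellipsoids defined by the information matrix into the optimality criterion. Volume refers to no norm or direction, so here these ellipsoids are part of the conclusion.

Theorem 5.1 transfers the result to LAN models of fixed or slowly increasing dimension. Theorem 5.2 gives a weaker lower bound at arbitrary growth rates, under an assumption on the Laplacian of the likelihood.

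### 1.1 Minimal blind spots in Gaussian location models

Let $Y\sim N_d(\theta,I)$ and consider the hypothesis $\theta=0$. The usual optimality properties of the chi-square test concern criteria that are convex in the test. One can therefore average over rotations and then apply the Neyman–Pearson lemma.

This argument fails for volume, already when $d=1$. Let $0<a<a'$ and write $z_\beta$ for the standard normal $\beta$-quantile. As $\beta\to1$, the test with acceptance region $[-a,a']$ has a blind spot of length $a+a'+2z_\beta+o(1)$. Averaging it with its mirror image *increases* the length to $2a'+2z_\beta+o(1)$.

We instead apply the Neyman–Pearson argument at every parameter value separately. Let $f$ be the acceptance probability of a test. Then $f(\theta)$, $\nabla f(\theta)$ and the Laplacian $\Delta f(\theta)$ encode the mass, first moment and second moment of the acceptance region under $N_d(\theta,I)$. Given the first two, the third is smallest for a ball. This gives a differential inequality for all tests (Proposition 4.3) that the chi-square test satisfies with equality. We then integrate it over the level sets of $f$ and use the isoperimetric inequality to compare these sets with balls.

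### 1.2 Related literature

Wald (1943) established the average power and stringency properties of his test; see Lehmann and Romano (2005) for these and for invariance and maximin theory. The closest classical criterion to ours is that of type D regions (Isaacson, 1951; see also Kiefer, 1958). It maximizes, among locally unbiased tests, the determinant of the Hessian of the power function at the null. This corresponds to the limit $\beta\downarrow\alpha$ of our problem.

The closest high-dimensional result is due to Kock and Preinerstorfer (2024), who introduced volume into the study of power enhancement. They showed that, within balls on which the chi-square test is inconsistent, any other test is consistent only on a vanishing fraction. Their concentration bound determines the $d$-th root of our minimal volume to first order as $d\to\infty$. So does Wald's theorem together with Markov's inequality. Neither argument determines the minimal volume itself or identifies a minimizer in any given dimension.

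Janssen (2000) bounded the number of directions in which a test can have high local power, and Kock and Preinerstorfer (2023) ordered $p$-norm tests by their consistency sets. Minimax detection theory prescribes the shape of the set of alternatives; see Ingster and Suslina (2003) and, for general sets, Abdalla, Paouris and Vershynin (2026). In our problem the shape is optimized together with the test.

Our differential inequality refines, for bounded initial data, the Euclidean case of the inequality of Li and Yau (1986). Integrating a differential inequality over level sets is the method of Talenti (1976). Chiti (1982) used it to compare eigenfunctions with radial ones, and Nicola and Tilli (2022) applied it to functions whose logarithm has Laplacian bounded below. The new ingredients here are Proposition 4.3 and the comparison argument adapted to it.

## 2 Framework

We use the double array of Kock and Preinerstorfer (2019). For each sample size $n$ and dimension $d$ there is an experiment $\{\mathbb P_{n,d,\theta}:\theta\in\Theta_d\}$, where $\Theta_d\subseteq\mathbb R^d$ is a Borel set containing a neighborhood of $0$. Probabilities are assumed Borel measurable in $\theta$. The null hypothesis is $\theta=0$ unless stated otherwise.

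A test $\varphi$ is a measurable function with values in $[0,1]$, and $\pi_\varphi$ is its power function. It has *level* $\alpha$ if $\pi_\varphi\le\alpha$ under the null. The *asymptotic size* of a sequence of tests is the upper limit of their null rejection probabilities.

We write $|\cdot|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure and $\omega_d$ for the volume of the unit ball. The standard normal distribution function and density are $\Phi$ and $\phi$. The chi-square distribution with $m$ degrees of freedom and noncentrality $\lambda$ has distribution function $G_m(t;\lambda)$ and density $g_m(t;\lambda)$.

**Example 1 (Linear regression).** Let $y_i=x_i'\theta+\varepsilon_i$ for $i=1,\dots,n$, with $\theta\in\mathbb R^d$ and i.i.d. errors. We consider two versions.

*Fixed design.* The design matrix $X$ has rank $d$, and the errors are $N(0,\sigma^2)$ with $\sigma$ known.

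*Random design.* The $x_i$ are i.i.d. and independent of the errors. They satisfy $\mathbb E x_ix_i'=I$ and $\mathbb E(v'x_i)^4\le\kappa$ for all unit vectors $v$, with $\kappa$ not depending on $d$. The errors have a known, positive, twice continuously differentiable density $q$ such that
$$\int (q'/q)^4q<\infty\qquad\text{and}\qquad\int(q''/q)^2q<\infty. \tag{2.1}$$
We write $I_q=\int(q'/q)^2q$.

## 3 Blind spots

**Definition 3.1.** For $\beta\in(0,1)$, the blind spot of a test $\varphi$ at power $\beta$ is
$$B_\beta(\varphi)=\{\theta\in\Theta_d:\pi_\varphi(\theta)<\beta\}.$$

**Remark 3.1.** Kock and Preinerstorfer (2019) use the term for sequences of alternatives against which a sequence of tests is inconsistent, and they leave the meaning of size open. Definition 3.1 is the finite-sample version of their notion. Indeed, $\varphi_n$ is consistent against $\theta_n$ if and only if, for every $\beta<1$, eventually $\theta_n\notin B_\beta(\varphi_n)$.

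**Remark 3.2.** An invertible linear reparameterization multiplies all volumes by the same factor, so it does not affect the ranking of tests. In Gaussian models with known nonsingular covariance we may therefore take the covariance to be the identity.

## 4 Main result

Let $Y\sim N_d(\theta,I)$ with $\theta\in\mathbb R^d$. For a given $\rho_0\ge0$, consider
$$H_0:|\theta|\le\rho_0\qquad\text{against}\qquad H_1:|\theta|>\rho_0. \tag{4.1}$$
The case of main interest is $\rho_0=0$. For $0<\alpha<\beta<1$, define $c_\alpha>0$ and $r>\rho_0$ by
$$G_d(c_\alpha;\rho_0^2)=1-\alpha\qquad\text{and}\qquad G_d(c_\alpha;r^2)=1-\beta.$$
The chi-square test $\chi_\alpha=\mathbf 1\{|Y|^2>c_\alpha\}$ has level $\alpha$. Its blind spot is the centered open ball of radius $r$.

**Theorem 4.1.** *Let $d\ge1$, $\rho_0\ge0$ and $0<\alpha<\beta<1$. Every level-$\alpha$ test $\varphi$ of (4.1) satisfies*
$$\operatorname{vol}B_\beta(\varphi)\ \ge\ \operatorname{vol}B_\beta(\chi_\alpha)=\omega_dr^d.$$
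*Equality holds if and only if $\varphi=\chi_\alpha$ almost everywhere.*

All proofs are in Section 7. We record two consequences.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\rho_0=0$.*

1. *For every level-$\alpha$ test $\varphi$ and every Borel set $E$ with $\operatorname{vol}E\le\omega_dr^d$, we have $\inf_{\theta\notin E}\pi_\varphi(\theta)\le\beta$. The inequality is strict unless $\varphi=\chi_\alpha$ almost everywhere.*
2. *For all nonnegative nondecreasing functions $W$ and $\ell$, the test $\chi_\alpha$ minimizes $\int W(|\theta|)\,\ell(1-\pi_\varphi(\theta))\,d\theta$ among level-$\alpha$ tests.*

The classical maximin theorem is Part 1 with $E$ restricted to be a centered ball. Part 1 says that nothing is gained by choosing an indifference zone of another shape and the same volume. Part 2 is classical for convex $\ell$, and we need only monotonicity.

**Example 1 continued.** With fixed design, the least squares estimator $\hat\theta$ is sufficient. Hence every level-$\alpha$ test of $\theta=0$ satisfies
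$$\operatorname{vol}B_\beta(\varphi)\ge\omega_d(r\sigma)^d\det(X'X)^{-1/2}.$$
Equality holds for the Wald test based on $\hat\theta'X'X\hat\theta/\sigma^2$. Within any class of fixed designs, a D-optimal design combined with the Wald test therefore minimizes the volume of the blind spot for every $\beta>\alpha$.

The proof of Theorem 4.1 rests on the next inequality. For $c>0$ and $\rho\ge0$ put
$$F_c(\rho)=G_d(c;\rho^2)\qquad\text{and}\qquad H_c(\rho)=G_{d+2}(c;\rho^2),$$
and note that $F_c>H_c$.

**Proposition 4.3.** *Let $k:\mathbb R^d\to[0,1]$ be measurable, and let $f(\theta)=\mathbb E\,k(\theta+Z)$ with $Z\sim N_d(0,I)$. Let $c>0$ and $\rho>0$. At every $\theta$ with $f(\theta)\ge F_c(\rho)$,*
$$-\Delta f+\frac{|\nabla f|^2}{f-H_c(\rho)}\ \le\ d\,\bigl(f-H_c(\rho)\bigr)-\rho H_c'(\rho). \tag{4.2}$$
*If equality holds at some such $\theta$, then $k$ is almost everywhere the indicator of a ball of radius $\sqrt c$.*

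When $f>0$, letting $c\downarrow0$ in (4.2) gives the Li–Yau inequality $\Delta\log f\ge-d$.

**Remark 4.4.** The unrestricted parameter space matters. Suppose that $\rho_0=0$ and that $\theta$ is known to lie in the open ball of radius $r$. Then the blind spot of $\chi_\alpha$ is the whole parameter space. A one-sided $z$-test has a smaller one, because $r>z_{1-\alpha}+z_\beta$ by the Neyman–Pearson lemma.

## 5 Minimal blind spots in general models

We return to the array of Section 2 and the null $\theta=0$. Write $r_d(\alpha,\beta)$ for the radius $r$ when $\rho_0=0$, and let $v_d(\alpha,\beta)=\omega_dr_d(\alpha,\beta)^d$.

Given a rate $s_n>0$ and positive definite matrices $\mathsf I_d$, we use the local parameter $h=s_n\mathsf I_d^{1/2}\theta$. Volume on this scale is
$$V_{n,d}(\varphi)=s_n^d\det(\mathsf I_d)^{1/2}\operatorname{vol}B_\beta(\varphi).$$
Let $V^*_{n,d}$ be the infimum of $V_{n,d}(\varphi)$ over all level-$\alpha$ tests.

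### 5.1 Fixed and slowly diverging dimension

The first assumption is the marginal LAN condition of Kock and Preinerstorfer (2019), in standardized form.

**Assumption 1.** For each fixed $d$, the sets $s_n\mathsf I_d^{1/2}\Theta_d$ increase to $\mathbb R^d$. There are statistics $Z_{n,d}$ converging in distribution to $N_d(0,I)$ under the null such that, for every $h$, the log-likelihood ratio of $\theta=s_n^{-1}\mathsf I_d^{-1/2}h$ against $0$ equals $h'Z_{n,d}-|h|^2/2+o_P(1)$ under the null.

To attain the bound, one must also be able to detect distant alternatives.

**Assumption 2.** For each fixed $d$ and $\delta>0$, some sequence of tests of asymptotic size at most $\delta$ is consistent against every sequence $\theta_n\in\Theta_d$ with $s_n|\theta_n|\to\infty$.

Such tests are constructed in the proof of Theorem 4.1 of Kock and Preinerstorfer (2019). That proof covers i.i.d. models which are $\mathbb L_2$-differentiable at $0$ with nonsingular information and admit uniformly consistent tests against $\{|\theta|\ge\epsilon\}$ for every $\epsilon>0$.

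**Theorem 5.1.** *Let Assumption 1 hold, and fix $0<\alpha<\beta<1$.*

1. *For fixed $d$, every sequence of tests of asymptotic size at most $\alpha$ satisfies*
$$\liminf_{n\to\infty}V_{n,d}(\varphi_n)\ge v_d(\alpha,\beta).$$
*If $V_{n,d}(\varphi_n)\to v_d(\alpha,\beta)$, then $\varphi_n-\chi_\alpha(Z_{n,d})\to0$ in probability under the null.*
2. *If Assumption 2 also holds, then $V^*_{n,d}\to v_d(\alpha,\beta)$ for every fixed $d$.*
3. *There is a nondecreasing sequence $p(n)\to\infty$ such that, whenever $d(n)\le p(n)$,*
$$\liminf_{n\to\infty}\frac{V^*_{n,d(n)}}{v_{d(n)}(\alpha,\beta)}\ge1.$$
*If Assumption 2 also holds, $p(n)$ can be chosen so that the ratio tends to one.*

Part 1 is an efficiency bound that imposes nothing on the tests beyond their size. Any test attaining it is asymptotically equivalent to the score test $\chi_\alpha(Z_{n,d})$. Part 3 concerns the regime in which every test can be enhanced. Under both assumptions, it determines the minimal volume there up to a factor $1+o(1)$.

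### 5.2 Arbitrary growth rates

Assumption 1 says nothing about rapidly increasing dimension. For a given sequence $d=d(n)\to\infty$ we replace it by the following condition.

**Assumption 3.** For every $C>0$ and all large $n$, the local parameter space contains a neighborhood of $\{|h|\le Cd^{1/4}\}$. On this neighborhood the model has positive densities $p_{n,h}$, and $h\mapsto p_{n,h}$ is twice continuously differentiable as a map into $\mathbb L_1$. The law under $h$ of
$$T_{n,h}=\frac{\Delta_hp_{n,h}}{\sqrt{2d}\;p_{n,h}}$$
converges to $N(0,1)$ in the 1-Wasserstein distance, uniformly over $|h|\le Cd^{1/4}$.

**Theorem 5.2.** *Let $d(n)\to\infty$, let Assumption 3 hold, and fix $0<\alpha<\beta<1$. Every sequence of tests of asymptotic size at most $\alpha$ satisfies*
$$\liminf_{n\to\infty}\left(\frac{V_{n,d(n)}(\varphi_n)}{v_{d(n)}(\alpha,\beta)}\right)^{1/d(n)}\ge1.$$

This is only a lower bound, and it concerns only the $d$-th root of the volume. Its constant cannot be improved in general, since it is attained in the Gaussian location model.

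**Example 1 continued.** With random design, Assumption 3 holds with $s_n=\sqrt n$ and $\mathsf I_d=I_qI$ whenever $d(n)\to\infty$ and $d(n)/n\to0$.

**Example 2 (Non-Gaussian location).** We observe $n$ i.i.d. copies of $\theta+\varepsilon$, where $\theta\in\mathbb R^d$ and the coordinates of $\varepsilon$ are i.i.d. with a density $q$ as in Example 1. With the same normalization, Assumption 3 holds for every $d(n)\to\infty$.

Both examples are verified in Section 7.6.

## 6 Conclusion

In the unrestricted Gaussian location model with known covariance, a test with blind spots of minimal volume exists, is unique, and does not depend on the power demanded. It is the chi-square test. Any other test of the same level that removes part of this blind spot creates a strictly larger one elsewhere. The case for enhancing the chi-square test in this model must therefore rest on a preference for particular alternatives, such as sparse ones.

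Two exact questions remain open. One is whether the $F$-test has the analogous property among scale-invariant tests when the variance is unknown. The other is whether Theorem 4.1 remains true when the null ball is replaced by an arbitrary set of the same volume.

## 7 Appendix

The noncentral chi-square law is a Poisson mixture of central ones. This gives the identities
$$\partial_\lambda G_m=-\tfrac12(G_m-G_{m+2})=-g_{m+2},\qquad t\,g_m=m\,g_{m+2}+\lambda\,g_{m+4}, \tag{7.1}$$
and the representation
$$g_m(t;\lambda)=\tfrac12e^{-(t+\lambda)/2}(t/2)^{m/2-1}S_{m/2}(\lambda t/4),\qquad S_a(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(a+j)}.$$
In particular,
$$F_c'(\rho)=-\rho\bigl(F_c(\rho)-H_c(\rho)\bigr),\qquad H_c'(\rho)=-\rho\bigl(H_c(\rho)-G_{d+4}(c;\rho^2)\bigr). \tag{7.2}$$

We also need
$$g_{d+2}(t;\lambda)^2>g_d(t;\lambda)\,g_{d+4}(t;\lambda)\qquad\text{for }t,\lambda>0. \tag{7.3}$$
This is the classical Turán inequality for modified Bessel functions, and it has a short proof. Let $a=d/2$ and $z>0$, and let $K$ be a random integer with probabilities proportional to $z^j/(j!\,\Gamma(a+j))$. Then $S_{a+1}(z)/S_a(z)=\mathbb E(a+K)^{-1}$. The derivative of this ratio is $z^{-1}\operatorname{Cov}(K,(a+K)^{-1})$, which is negative. Since $S_a'=S_{a+1}$, we get $S_aS_{a+2}<S_{a+1}^2$, which is (7.3).

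### 7.1 Proof of Proposition 4.3

Fix $\theta$, and abbreviate $F=F_c(\rho)$, $H=H_c(\rho)$ and $k=k(\theta+Z)$. Differentiating the Gaussian density gives, at $\theta$,
$$f=\mathbb E\,k,\qquad\nabla f=\mathbb E\,kZ,\qquad\Delta f=\mathbb E\,k(|Z|^2-d).$$
Since $f\ge F>H$, we may set $x=\nabla f/(f-H)$. Expanding the square yields
$$\mathbb E\,k|Z-x|^2-H|x|^2=\Delta f+df-\frac{|\nabla f|^2}{f-H}.$$
Hence (4.2) is equivalent to
$$\mathbb E\,k|Z-x|^2-H|x|^2\ \ge\ dH+\rho H_c'(\rho). \tag{7.4}$$

For $\lambda\ge0$, define $t(\lambda)$ by $G_d(t(\lambda);\lambda)=F$, so that $t(\rho^2)=c$. Put
$$N(\lambda)=\int_0^{t(\lambda)}s\,g_d(s;\lambda)\,ds=t(\lambda)F-\int_0^{t(\lambda)}G_d(s;\lambda)\,ds.$$
By (7.1) we have $t'=g_{d+2}/g_d$, and therefore
$$N'(\lambda)=G_{d+2},\qquad N''(\lambda)=\frac{g_{d+2}^2}{g_d}-g_{d+4},$$
where the right-hand sides are evaluated at $(t(\lambda);\lambda)$. By (7.3), $N$ is strictly convex. Moreover $N'(\rho^2)=H$, and (7.1) gives $N(\rho^2)=dH+\rho^2G_{d+4}(c;\rho^2)$. Using (7.2), we obtain
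$$N(\lambda)-H\lambda\ \ge\ N(\rho^2)-H\rho^2=dH+\rho H_c'(\rho), \tag{7.5}$$
with equality only for $\lambda=\rho^2$.

Now take $\lambda=|x|^2$ and $Q=|Z-x|^2$, which has distribution function $G_d(\cdot\,;\lambda)$. Because $0\le k\le1$,
$$\bigl(k-\mathbf 1\{Q\le t(\lambda)\}\bigr)\bigl(Q-t(\lambda)\bigr)\ge0.$$
Taking expectations gives
$$\mathbb E\,kQ\ \ge\ N(\lambda)+t(\lambda)(f-F)\ \ge\ N(\lambda). \tag{7.6}$$
Inequalities (7.5) and (7.6) prove (7.4). Equality forces $\lambda=\rho^2$ and $k=\mathbf 1\{Q\le c\}$ almost surely. $\square$

### 7.2 Proof of Theorem 4.1

Put $f=1-\pi_\varphi$, $b=1-\beta$ and $B=B_\beta(\varphi)=\{f>b\}$. If $\operatorname{vol}B=\infty$ there is nothing to prove. Otherwise define $R>0$ by $\operatorname{vol}B=\omega_dR^d$. We must show that $R\ge r$ and identify the case of equality.

#### Step 1: Modification on the null hypothesis

The function $f$ is real analytic with bounded derivatives of each order. It is not constant, because $f(0)>b$ and $B$ has finite volume. Thus $\nabla f\ne0$ almost everywhere. The same holds for $f_*(\theta)=F_{c_\alpha}(|\theta|)$, the acceptance probability of $\chi_\alpha$.

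Let $U=\{\theta:|\theta|<\rho_0,\ f(\theta)<f_*(\theta)\}$, and define
$$(\tilde f,\Lambda)=(f_*,\Delta f_*)\ \text{ on }U,\qquad(\tilde f,\Lambda)=(f,\Delta f)\ \text{ off }U.$$
For $\rho_0=0$ the set $U$ is empty and this step changes nothing.

The level constraint gives $f\ge1-\alpha>b$ on the null ball, and $f\ge f_*$ on $\{|\theta|=\rho_0\}$. Consequently $\tilde f$ is Lipschitz, and
$$\{\tilde f>b\}=B,\qquad\tilde f(0)\ge F_{c_\alpha}(0).$$
At almost every point, $(\tilde f,\nabla\tilde f,\Lambda)$ is the value, gradient and Laplacian of either $f$ or $f_*$. So $\nabla\tilde f\ne0$ almost everywhere, and Proposition 4.3 applies to this triple almost everywhere.

Kato's (1972) inequality states that $\Delta v_+\ge\mathbf 1\{v>0\}\Delta v$ in the sense of distributions, for smooth $v$. Apply it on $\{|\theta|<\rho_0\}$ to $v=f_*-f-\epsilon$, whose positive part has compact support in that open ball. Extend this positive part by zero and let $\epsilon\downarrow0$. We obtain $\Delta\tilde f\ge\Lambda$ on $\mathbb R^d$. Hence $\mu=-\Delta\tilde f$ is a signed Radon measure satisfying
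$$\mu(d\theta)\le-\Lambda(\theta)\,d\theta. \tag{7.7}$$

#### Step 2: Level sets

For $p>b$ the set $\{\tilde f\ge p\}$ is compact. Indeed, by the Lipschitz property each of its points is the center of a ball of fixed radius contained in $B$, and $B$ has finite volume. In particular, $\tilde f$ attains a maximum $M$.

The level sets of $\tilde f$ have measure zero, so $V(p)=\operatorname{vol}\{\tilde f>p\}$ is continuous and strictly decreasing on $[b,M]$. Define the decreasing rearrangement $u:[0,R]\to[b,M]$ by $V(u(\rho))=\omega_d\rho^d$. Then $u(0)=M$ and $u(R)=b$. Write
$$\Omega_\rho=\{\tilde f>u(\rho)\},\quad\Gamma_\rho=\{\tilde f=u(\rho)\},\quad A(\rho)=d\omega_d\rho^{d-1},\quad J(\rho)=\mu(\Omega_\rho)$$
for $0\le\rho<R$, and let $\mathcal H$ denote $(d-1)$-dimensional Hausdorff measure. The isoperimetric inequality gives $\mathcal H(\Gamma_\rho)\ge A(\rho)$ for $0<\rho<R$.

Since $\nabla\tilde f\ne0$ almost everywhere, the coarea formula for Lipschitz functions (Federer, 1969, Section 3.2) shows that $V$ is absolutely continuous, with
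$$-V'(p)=\int_{\{\tilde f=p\}}|\nabla\tilde f|^{-1}\,d\mathcal H.$$
If $L$ is a Lipschitz constant of $\tilde f$, the right-hand side is at least $A(u^{-1}(p))/L$. Thus $u^{-1}=(V/\omega_d)^{1/d}$ is locally absolutely continuous on $(b,M)$, with derivative at most $-1/L$. It follows that $u$ is Lipschitz, and that null sets of levels $p$ correspond to null sets of radii $\rho$.

The coarea formula can now be written, for bounded Borel functions $\xi$, as
$$\int_{\Omega_\rho}\xi\,d\theta=\int_0^\rho\bigl(-u'(s)\bigr)\int_{\Gamma_s}\frac{\xi}{|\nabla\tilde f|}\,d\mathcal H\,ds. \tag{7.8}$$
We claim that, for almost every $\rho$,
$$-u'(\rho)\int_{\Gamma_\rho}\frac{d\mathcal H}{|\nabla\tilde f|}=A(\rho),\qquad\int_{\Gamma_\rho}|\nabla\tilde f|\,d\mathcal H=J(\rho). \tag{7.9}$$

The first identity is (7.8) with $\xi=1$. For the second, let $\psi$ be continuous with compact support in $(b,M)$, and put $\Psi(p)=\int_{-\infty}^p\psi$. The function $\Psi\circ\tilde f$ is Lipschitz with compact support, so
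$$\int\psi(\tilde f)|\nabla\tilde f|^2\,d\theta=\int\Psi(\tilde f)\,d\mu=\int\psi(p)\,\mu\{\tilde f>p\}\,dp.$$
By the coarea formula, the left-hand side equals $\int\psi(p)\int_{\{\tilde f=p\}}|\nabla\tilde f|\,d\mathcal H\,dp$. As $\psi$ is arbitrary, the claim follows.

By (7.9) and the Cauchy–Schwarz inequality, $A^2\le\mathcal H(\Gamma_\rho)^2\le JA/(-u')$. Therefore
$$-u'\le J/A\qquad\text{almost everywhere on }(0,R). \tag{7.10}$$

#### Step 3: Comparison with the radial solution

Fix $c>0$, write $F=F_c$ and $H=H_c$, and suppose that $u\ge F$ on an interval $[0,\rho_1]$ with $\rho_1<R$. We show that $e^{\rho^2/2}(u-F)$ is nondecreasing on this interval.

The function $D=u-H$ is at least $F-H$, so it is bounded away from zero on $[0,\rho_1]$. For $\theta\in\Omega_{\rho_1}$ put $\varrho=u^{-1}(\tilde f(\theta))$ and
$$e(\theta)=\Lambda(\theta)-\frac{|\nabla\tilde f(\theta)|^2}{D(\varrho)}+d\,D(\varrho)-\varrho H'(\varrho).$$
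Since $\tilde f(\theta)=u(\varrho)\ge F(\varrho)$, Proposition 4.3 gives $e\ge0$ almost everywhere. For $0\le s<t\le\rho_1$, equations (7.7) to (7.9) yield
$$J(t)-J(s)\le\int_s^t\left[A\,(dD-\rho H')+\frac{u'J}{D}\right]d\rho-\int_{\Omega_t\setminus\Omega_s}e\,d\theta. \tag{7.11}$$

Define
$$P(\rho)=\rho A(\rho)D(\rho)-J(\rho),\qquad a(\rho)=-u'(\rho)/D(\rho)\ge0.$$
Both functions are bounded on $[0,\rho_1]$, and $P(0)=0$. Because $(\rho A)'=dA$, we have
$$(\rho AD)'=A\,(dD-\rho H')+\rho Au'.$$
Integrating this identity and subtracting (7.11) gives
$$P(t)-P(s)\ \ge\ -\int_s^t aP\,d\rho+\int_{\Omega_t\setminus\Omega_s}e\,d\theta.$$

Let $\mathcal I(t)=\int_0^taP\,d\rho$ and $\mathcal Z=P+\mathcal I$. The last display shows that $\mathcal Z$ is nondecreasing and that $\mathcal Z(t)\ge\int_{\Omega_t}e\,d\theta$. Solving $\mathcal I'=a(\mathcal Z-\mathcal I)$ with $\mathcal I(0)=0$, we find
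$$\mathcal I(t)=\int_0^ta(s)\exp\left(-\int_s^ta\right)\mathcal Z(s)\,ds\le\mathcal Z(t)\left[1-\exp\left(-\int_0^ta\right)\right].$$
Hence
$$P(t)\ \ge\ \exp\left(-\int_0^ta\right)\int_{\Omega_t}e\,d\theta\ \ge\ 0. \tag{7.12}$$

Finally let $w=u-F$. By (7.10) and (7.2), almost everywhere on $(0,\rho_1)$,
$$w'\ \ge\ -\frac JA+\rho(F-H)=\frac PA-\rho w. \tag{7.13}$$
Since $w$ is Lipschitz and $P\ge0$, the function $e^{\rho^2/2}w$ is nondecreasing on $[0,\rho_1]$.

#### Step 4: The inequality and the case of equality

First let $0<c<c_\alpha$. Then $u(0)\ge F_{c_\alpha}(0)>F_c(0)$. Before any first zero of $u-F_c$, Step 3 gives
$$u(\rho)-F_c(\rho)\ge e^{-\rho^2/2}\bigl(u(0)-F_c(0)\bigr).$$
By continuity, there is no zero in $[0,R]$. Letting $c\uparrow c_\alpha$, we obtain $u\ge F_{c_\alpha}$ on $[0,R]$. In particular,
$$F_{c_\alpha}(r)=b=u(R)\ge F_{c_\alpha}(R).$$
As $F_{c_\alpha}$ is strictly decreasing, $R\ge r$.

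Suppose now that $R=r$. Since $u\ge F_{c_\alpha}$, Step 3 applies with $c=c_\alpha$ for every $\rho_1<R$. The function $e^{\rho^2/2}w$ is nonnegative, nondecreasing and zero at $R$, so $w\equiv0$. Then (7.13) gives $P=0$ almost everywhere, and (7.12) gives $e=0$ almost everywhere on $B$.

Because $r>\rho_0$, the set $B\cap\{|\theta|>\rho_0\}$ has positive measure, and there $\tilde f=f$. So (4.2) holds with equality for $f$ at some point. By Proposition 4.3, $1-\varphi$ is almost everywhere the indicator of a ball of radius $\sqrt{c_\alpha}$.

If $x_0$ is the center of this ball, the level constraint requires $F_{c_\alpha}(|x_0|+\rho_0)\ge1-\alpha=F_{c_\alpha}(\rho_0)$. Hence $x_0=0$, and $\varphi=\chi_\alpha$ almost everywhere. $\square$

### 7.3 Proof of Corollary 4.2

Unless $\varphi=\chi_\alpha$ almost everywhere, Theorem 4.1 gives $\operatorname{vol}B_\beta(\varphi)>\operatorname{vol}E$. So some point outside $E$ has power below $\beta$. For $\chi_\alpha$, the weak inequality holds because $E$ contains no centered ball of radius greater than $r$. This proves Part 1.

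For Part 2, write the criterion as $\int_0^\infty\int_{E_t(\varphi)}W(|\theta|)\,d\theta\,dt$, where $E_t(\varphi)=\{\ell(1-\pi_\varphi)>t\}$. Fix $t$ such that $\{x\in[0,1]:\ell(x)>t\}$ is nonempty, and let $b$ be the left endpoint of this interval.

If $b\ge1-\alpha$, then $E_t(\chi_\alpha)$ is a null set. If $b=0$, then $E_t(\varphi)=E_t(\chi_\alpha)=\mathbb R^d$. Otherwise $E_t(\chi_\alpha)$ is a centered ball, and $E_t(\varphi)$ has at least the same volume by Theorem 4.1. Among sets of at least that volume, the centered ball minimizes the integral of $W(|\theta|)$. Integrating over $t$ completes the proof. $\square$

### 7.4 Proof of Theorem 5.1

*Part 1.* Every subsequence has a further subsequence along which $(\varphi_n,Z_{n,d})$ converges in distribution under the null, to $(\zeta,Z)$ say. Put $\varphi(z)=\mathbb E(\zeta\mid Z=z)$. This is a level-$\alpha$ test in the Gaussian location model.

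By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the power of $\varphi_n$ at the local parameter $h$ converges along this subsequence to
$$\mathbb E\,\zeta e^{h'Z-|h|^2/2}=\pi_\varphi(h).$$
Thus each $h\in B_\beta(\varphi)$ eventually belongs to the rescaled blind spot of $\varphi_n$. Fatou's lemma and Theorem 4.1 give, along the subsequence,
$$\liminf V_{n,d}(\varphi_n)\ge\operatorname{vol}B_\beta(\varphi)\ge v_d(\alpha,\beta).$$
This proves the bound.

If $V_{n,d}(\varphi_n)\to v_d(\alpha,\beta)$, then $\varphi=\chi_\alpha$ almost everywhere. Since $\zeta\in[0,1]$ and $\chi_\alpha$ takes only the values $0$ and $1$, this forces $\zeta=\chi_\alpha(Z)$ almost surely. The continuous mapping theorem gives the second assertion.

*Part 2.* The lower bound follows from Part 1. For the upper bound, let $0<\delta<\alpha/2$, take tests $\nu_n$ as in Assumption 2, and put $\psi_n=\max\{\chi_{\alpha-2\delta}(Z_{n,d}),\nu_n\}$. For large $n$ these tests have level $\alpha$.

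Their rescaled blind spots eventually lie in one bounded set. Otherwise $\nu_n$ would fail to be consistent against some sequence with $s_n|\theta_n|\to\infty$. Each $h$ with $|h|>r_d(\alpha-2\delta,\beta)$ eventually lies outside these blind spots, by Le Cam's third lemma. The reverse Fatou lemma therefore gives
$$\limsup_{n\to\infty}V^*_{n,d}\le v_d(\alpha-2\delta,\beta).$$
Let $\delta\downarrow0$.

*Part 3.* By Part 1, we can choose $n_1<n_2<\cdots$ such that $V^*_{n,d}/v_d(\alpha,\beta)\ge1-1/j$ whenever $d\le j$ and $n\ge n_j$. Under Assumption 2, we can also require the ratio to be at most $1+1/j$. Take $p(n)=\max\{j:n_j\le n\}$, with $p(n)=1$ for $n<n_1$. $\square$

### 7.5 Proof of Theorem 5.2

Write $d=d(n)$ and fix $0<t_0<z_{1-\alpha}+z_\beta$. We work on the ball $|h|^2\le t_0\sqrt{2d}$. Let $f_n(h)$ be the acceptance probability of $\varphi_n$, and let $\epsilon_n\to0$ bound the Wasserstein distances in Assumption 3 on this ball. The function $\gamma=\phi\circ\Phi^{-1}$, with $\gamma(0)=\gamma(1)=0$, is continuous and concave on $[0,1]$.

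For $k\in[0,1]$ and real $z,T$ we have $-kT\le(z-T)_+-zk$. Apply this with $k=1-\varphi_n$, $T=T_{n,h}$ and $z=\Phi^{-1}(f_n(h))$. For a standard normal variable, the expectation of $(z-T)_+$ is $z\Phi(z)+\phi(z)$. Hence
$$-\frac{\Delta f_n(h)}{\sqrt{2d}}=-\mathbb E_h\bigl[(1-\varphi_n)T_{n,h}\bigr]\le\gamma(f_n(h))+\epsilon_n. \tag{7.14}$$
If $f_n(h)\in\{0,1\}$, the left-hand side is zero and (7.14) still holds. Also $|\Delta f_n|/\sqrt{2d}\le2$ for large $n$.

For $t\in[0,t_0]$, let $\bar f_n(t)$ and $m_n(t)$ be the averages of $f_n$ over the centered sphere and ball of radius $\rho=(t\sqrt{2d})^{1/2}$. By the divergence theorem, the derivative in $\rho$ of the spherical average is $\rho/d$ times the ball average of $\Delta f_n$. So $\bar f_n'(t)$ is the ball average of $\Delta f_n/\sqrt{2d}$. From (7.14) and Jensen's inequality,
$$\bar f_n'\ge-\gamma(m_n)-\epsilon_n,\qquad|\bar f_n'|\le2.$$
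Moreover $m_n(t)=\int_0^1\bar f_n(ty^{2/d})\,dy$, which gives $|m_n-\bar f_n|\le4t_0/(d+2)$.

By the Arzelà–Ascoli theorem, every subsequence of $\bar f_n$ has a uniformly convergent further subsequence. Its limit $\bar f$ is Lipschitz and satisfies $\bar f(0)\ge1-\alpha$ and $\bar f'\ge-\gamma(\bar f)$. Thus $(\Phi^{-1}\circ\bar f)'\ge-1$ almost everywhere on the set where $0<\bar f<1$. It follows that
$$\liminf_{n\to\infty}m_n(t_0)\ge\Phi(z_{1-\alpha}-t_0)>1-\beta.$$

As $f_n\le1$, the blind spot occupies a fraction of the ball $|h|^2\le t_0\sqrt{2d}$ that is eventually bounded away from zero. The central limit theorem for noncentral chi-square variables gives $r_d(\alpha,\beta)^2/\sqrt{2d}\to z_{1-\alpha}+z_\beta$. The lower limit in the theorem is therefore at least $(t_0/(z_{1-\alpha}+z_\beta))^{1/2}$. Let $t_0\uparrow z_{1-\alpha}+z_\beta$. $\square$

### 7.6 Verification of Assumption 3 in Examples 1 and 2

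By (2.1), $q'$ and $q''$ are integrable, and both integrate to zero. Continuity of translations in $\mathbb L_1$, together with the finite second moments of the regressors, gives the required differentiability. In both examples, under $h$,
$$T_{n,h}=\frac1{n\sqrt{2d}}\sum_{i\ne j}\xi_i'\xi_j+\frac1{nI_q\sqrt{2d}}\sum_{i=1}^n\eta_i, \tag{7.15}$$
where the pairs $(\xi_i,\eta_i)$ are i.i.d. and centered, with a law that does not depend on $h$.

In Example 1,
$$\xi_i=-I_q^{-1/2}x_i\,(q'/q)(\varepsilon_i),\qquad\eta_i=|x_i|^2(q''/q)(\varepsilon_i).$$
In Example 2, $\xi_i$ has coordinates $-I_q^{-1/2}(q'/q)(\varepsilon_{il})$, and $\eta_i=\sum_l(q''/q)(\varepsilon_{il})$. The second term in (7.15) thus has variance $O(d/n)$ in Example 1 and $O(1/n)$ in Example 2.

For the first term we use Theorem 1 of Hall (1984). It states that a degenerate U-statistic with symmetric kernel $K_n$, divided by its standard deviation, is asymptotically standard normal if
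$$\frac{\mathbb E\,\tilde K_n(\xi_1,\xi_2)^2+n^{-1}\,\mathbb E\,K_n(\xi_1,\xi_2)^4}{\bigl(\mathbb E\,K_n(\xi_1,\xi_2)^2\bigr)^2}\to0,\qquad\text{where }\tilde K_n(x,y)=\mathbb E\,K_n(\xi_1,x)K_n(\xi_1,y).$$

In both examples $\mathbb E\xi_1\xi_1'=I$, and $\mathbb E(v'\xi_1)^4$ is bounded uniformly in $d$ and in unit vectors $v$. For $K_n(x,y)=x'y$ we therefore have $\tilde K_n=K_n$, $\mathbb EK_n^2=d$ and $\mathbb EK_n^4=O(d^2)$. The ratio is $O(1/d+1/n)$.

The first term in (7.15) has variance $(n-1)/n$. So $T_{n,h}$ converges in distribution to $N(0,1)$ and has bounded second moments. This implies convergence in the 1-Wasserstein distance. $\square$
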